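\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\Hb}{H_{\mathrm b}}
\newcommand{\ind}[1]{\mathrm{I}\{#1\}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\SNQNR}{\mathsf{SNQNR}}

\title{Sharp Asymptotics for the Capacity of the\\ Dither-Quantized Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers the unit-noise Gaussian channel with average power $P$ and peak amplitude $A\geq\sqrt P$, followed by a dithered, infinite-level, uniform quantizer of step size $\Delta$. Its capacity is known to vanish as $\Delta\to\infty$. Here the capacity is determined up to a factor $1+o(1)$, uniformly in all parameters, whenever $P/(1+\Delta^2/12)$ tends to zero. For fixed $P$ and $A$, it is asymptotic to $\Gamma(P,A)/\Delta$, where $\Gamma$ is the value of a concave maximization problem. When $A=\infty$, the error of this approximation decays exponentially in $\Delta$, with exact exponent $2\,\partial\Gamma/\partial P$. For small $P$, an explicit formula is given whose relative error is $O(1/\sqrt{\log(1/P)})$, uniformly in $\Delta$ and $A$. Finally, the bandlimited channel without peak constraint is sampled at $m$ times the Nyquist rate, with independent dithers. For fixed $P$, its capacity, defined through mutual information, is shown to be asymptotic to $m\Gamma(P,\infty)/\Delta$ as $\Delta/m\to\infty$, and to approach the unquantized capacity as $\Delta/m\to0$.
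\end{abstract}

\section{Introduction}
We determine how much information passes through a Gaussian channel whose output is observed through a coarse, dithered, uniform quantizer. The quantizer has infinitely many levels and step size $\Delta$, and the receiver knows the dither. The noise has unit variance, and the input has average power at most $P$ and amplitude at most $A\geq\sqrt P$.

Fast analog-to-digital converters have low resolution, and this has motivated many studies of channels with quantized outputs. Singh, Dabeer, and Madhow \cite{singh} treated quantizers with few levels. Koch and Lapidoth showed that the low signal-to-noise ratio (SNR) loss of a 1-bit quantizer is removed by asymmetric thresholds \cite{kl13} and reduced by oversampling \cite{kl10}. Shamai \cite{shamai} analyzed oversampling without noise. Dithering makes uniform quantizers more tractable, because it turns the quantizer into a source of additive uniform noise \cite{zf92}.

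The resulting \emph{dither-quantized Gaussian channel} was studied by Koch \cite{koch}. He proved that its capacity $C_\Delta(P,A)$ approaches the unquantized capacity as $\Delta\downarrow0$ \cite[Cor.~1]{koch} and vanishes as $\Delta\to\infty$ \cite[Th.~2]{koch}. He also found the slope of capacity at zero power for fixed $\Delta$. It is $1/2$ without a peak constraint, and it is half the Fisher information of the noise when $A^2/P$ is fixed \cite[Ths.~3--4]{koch}. The true rate at which capacity vanishes was not determined. Koch pointed out that the relation between capacity and the signal-to-noise-and-quantization-noise ratio
\[
\SNQNR\triangleq\frac{P}{1+\Delta^2/12}
\]
is unclear. He also raised the question of how sampling rate trades off against resolution.

Two recent papers are close to ours. Atrsaei, Sarkiss, and Wigger \cite{asw} give capacity bounds for the same additive model, together with numerical rates for small constellations. As $\Delta\to\infty$ with $P$ and $A$ fixed, their closed-form lower bound is $O(\Delta^{-2})$, while their upper bounds stay away from zero. Zhang \cite{zhang} found the exact capacity for purely uniform noise under an average-power constraint. His formula involves neither Gaussian noise nor a peak constraint, and both affect the leading term in the regimes considered here.

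We replace the limit in \cite[Th.~2]{koch} by matching upper and lower bounds, valid in the whole regime $\SNQNR\to0$ (Corollary~\ref{cor:all}). For fixed $P$ and $A$, capacity decays like $1/\Delta$, although the SNQNR decays like $1/\Delta^2$. We identify the constant (Theorem~\ref{thm:lowres}) and, for $A=\infty$, the exact exponent of the error (Theorem~\ref{thm:exp}). For small $P$, we give one formula that holds uniformly in $\Delta$ and $A$ (Theorem~\ref{thm:lowsnr}) and contains both slopes found in \cite{koch}. For $m$-fold oversampling with independent dithers and no peak constraint, we show that the low- and high-resolution limits are both governed by $\Delta/m$ (Theorem~\ref{thm:over}).

Several of our tools come from earlier work. Marco and Neuhoff \cite{mn} showed that the innermost cells determine the entropy of a coarse quantizer. The functional that emerges here is the cumulative paired entropy, which the logistic law maximizes for a given variance; see \cite{kmd}. We also use optimality conditions in the style of Smith \cite{smith}, on-off signaling \cite{verdu}, the duality bound \cite{lm}, and the idea of consistent reconstruction \cite{tv,rg}.

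Section~\ref{sec:model} fixes the model and the notation. Sections~\ref{sec:lowres}, \ref{sec:lowsnr}, and~\ref{sec:over} treat low resolution, low SNR, and oversampling, each with its results first and its proofs afterwards. Section~\ref{sec:concl} discusses the findings, and two appendices contain the more technical lemmas.

\section{Channel Model and Capacity}
\label{sec:model}
An input $X$ produces the output
\[
Y_\Delta=q_\Delta(X+N+U),\qquad q_\Delta(x)\triangleq\lfloor x/\Delta\rfloor .
\]
Here $N$ is standard Gaussian, the dither $U$ is uniform on $[-\Delta/2,\Delta/2]$, and $X,N,U$ are independent. The channel is memoryless, and its capacity is
\[
C_\Delta(P,A)=\sup I(X;Y_\Delta|U).
\]
The supremum is over all \emph{admissible} inputs, namely those with $\E[X^2]\leq P$ and $|X|\leq A$ almost surely. We assume $0<P\leq A^2$, since a larger $P$ may be replaced by $A^2$, and we drop the argument $A$ when $A=\infty$. Noise of variance $\sigma^2$ is covered by replacing $(P,A,\Delta)$ with $(P/\sigma^2,A/\sigma,\Delta/\sigma)$.

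Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $Q=1-\Phi$. By \cite[Th.~1]{zf92} and \cite[App.~A]{koch},
\[
I(X;Y_\Delta|U)=I(X;X+Z),
\]
where $Z=N+U$ has the even, log-concave density
\[
f(y)=\frac1\Delta\int_{y-\Delta/2}^{y+\Delta/2}\phi(s)\dd s .
\]

Logarithms are natural. We write $\Hb$ for binary entropy, $d(\cdot\|\cdot)$ for binary relative entropy, $\ind{\cdot}$ for an indicator, and $x_+=\max\{x,0\}$. The distribution function of $V$ is $F_V$, and $\ell_V=\log(F_V/(1-F_V))$. The letter $\kappa$ stands for positive absolute constants, which may change from line to line.

For $V$ with finite second moment, the cumulative paired entropy is
\[
S(V)\triangleq\int_{-\infty}^\infty\Hb(F_V(t))\dd t .
\]
We define
\[
J(X)\triangleq S(X+N)-S(N)=\int_{-\infty}^\infty I\bigl(X;\ind{X+N\geq t}\bigr)\dd t,
\qquad \Gamma(P,A)\triangleq\sup J(X),
\]
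again with the supremum over admissible inputs. Thus $J$ is the information delivered by a 1-bit quantizer, integrated over its threshold. It is concave in the law of $X$, so $\Gamma(P)$ is concave in $P$.

\section{Capacity at Low Resolution}
\label{sec:lowres}
\subsection{Main Results}
\begin{theorem}
\label{thm:lowres}
Let $v=P+1$. For every $A\in[\sqrt P,\infty]$ and every $\Delta\geq\sqrt{8v}$,
\[
\bigl|\Delta\,C_\Delta(P,A)-\Gamma(P,A)\bigr|\leq\frac{4v}{\Delta}\Bigl(3+\log\frac{\Delta^2}{4v}\Bigr).
\]
In particular, $\Delta\,C_\Delta(P,A)\to\Gamma(P,A)$ as $\Delta\to\infty$.
\end{theorem}
\begin{proof}See Section~\ref{sec:pf1}.\end{proof}

The constant $\Gamma$ can be bounded in terms of a standard logistic random variable $\Lambda$. Let $[x]_A$ denote $x$ clipped to $[-A,A]$. Choose $s\in(0,\infty]$ such that $\E\bigl[[s\Lambda]_A^2\bigr]=P$, and set $\Gamma_0(P,A)=\E\bigl[\Lambda\,[s\Lambda]_A\bigr]$. For example, $\Gamma_0(P,\infty)=\pi\sqrt{P/3}$ and $\Gamma_0(P,\sqrt P)=2\sqrt P\log2$.

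\begin{corollary}
\label{cor:gamma}
The limit in Theorem~\ref{thm:lowres} satisfies
\begin{gather}
\Gamma_0(P,A)-S(N)\leq\Gamma(P,A)\leq\Gamma_0(P,A),\label{eq:g0}\\
S(N)\bigl(\sqrt{P+1}-1\bigr)\leq\Gamma(P)\leq\frac{\pi}{\sqrt3}\sqrt{P+1}-S(N).\label{eq:g1}
\end{gather}
\end{corollary}
\begin{proof}See Section~\ref{sec:pf1}.\end{proof}

By \eqref{eq:g0}, $\Gamma/\Gamma_0\to1$ as $P\to\infty$. Numerically, $S(N)\approx1.806$ and $\pi/\sqrt3\approx1.814$, so \eqref{eq:g1} confines $\Gamma(1)$ to approximately $[0.748,0.759]$.

For fixed $P$ and $A$, the convergence is far faster than the uniform bound of Theorem~\ref{thm:lowres} indicates.

\begin{theorem}
\label{thm:exp}
Fix $P>0$ and let $\Delta\to\infty$.
\begin{enumerate}
\item[i)] For fixed $A<\infty$, we have $|\Delta\,C_\Delta(P,A)-\Gamma(P,A)|\leq e^{-\Delta^2/4+O(\Delta)}$.
\item[ii)] For $A=\infty$, the derivative $\Gamma'(P)$ exists and is positive, and
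\[
\Delta\,C_\Delta(P)=\Gamma(P)-e^{-2\Gamma'(P)\Delta+o(\Delta)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:pf2}.\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowres} and Corollary~\ref{cor:gamma}}
\label{sec:pf1}
The proofs rest on an exact expression for the entropy of a dithered quantizer.

\begin{lemma}
\label{lem:S}
Let $V$ have finite second moment and be independent of $U$, and let $B_t=\ind{V\geq t}$. Then
\begin{gather}
S(V)=\int_0^1F_V^{-1}(u)\log\frac u{1-u}\dd u\leq\frac\pi{\sqrt3}\sqrt{\Var V},\label{eq:quantile}\\
\Delta\,H\bigl(q_\Delta(V+U)\bigm|U\bigr)=S(V)-R_\Delta(V),\qquad R_\Delta(V)\triangleq\int I(B_t;B_{t+\Delta})\dd t.\label{eq:exact}
\end{gather}
If $0<F_V<1$, then furthermore
\begin{align}
R_\Delta(V)&\geq\int F_V(t)\bigl(1-F_V(t+\Delta)\bigr)\dd t,\label{eq:Rlow}\\
R_\Delta(V)&\leq\int_{|t|\geq\Delta/2}\Hb(F_V(t))\dd t,\label{eq:Rup1}\\
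R_\Delta(V)&\leq\int_{-\Delta}^0e^{\ell_V(t)-\ell_V(t+\Delta)}\dd t+\int_{|t|\geq\Delta}\Hb(F_V(t))\dd t.\label{eq:Rup2}
\end{align}
\end{lemma}
\begin{proof}
Relation \eqref{eq:quantile} is known \cite{kmd}. To obtain it, write $\Hb(F_V(t))$ as $\int_{F_V(t)}^1\log\frac u{1-u}\dd u$ for $t\geq0$ and as $-\int_0^{F_V(t)}\log\frac u{1-u}\dd u$ for $t<0$, and apply Fubini's theorem. The inequality is Cauchy--Schwarz, since $\log\frac u{1-u}$ has mean $0$ and variance $\pi^2/3$ on $(0,1)$.

Given $U=u$, the quantizer output is equivalent to the sequence $(B_{k\Delta-u})_{k\in\mathbb Z}$. This sequence is a Markov chain, because a one determines all earlier terms and a zero determines all later terms. Since $H(B_t)\to0$ as $t\to-\infty$, the entropy of the sequence is $\sum_kH(B_{(k+1)\Delta-u}|B_{k\Delta-u})$. Integrating over $u$ gives $\int H(B_{t+\Delta}|B_t)\dd t$, which proves \eqref{eq:exact}.

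Now let $a=\Pr(B_t=0)$ and $b=\Pr(B_{t+\Delta}=1)$. The pair $(0,1)$ is impossible under the joint law and has probability $ab$ under the product law. Hence $I(B_t;B_{t+\Delta})\geq-\log(1-ab)\geq ab$, which gives \eqref{eq:Rlow}. The mutual information is at most $\Hb(a)$ and at most $\Hb(b)$. It is also at most the $\chi^2$-divergence, which equals $ab/((1-a)(1-b))$. Splitting the integral at $-\Delta/2$ gives \eqref{eq:Rup1}, and splitting it at $-\Delta$ and $0$ gives \eqref{eq:Rup2}.
\end{proof}

Both $S$ and $R_\Delta$ are invariant under translation. Therefore \eqref{eq:exact} yields
\begin{equation}
\label{eq:master}
\Delta\,I(X;Y_\Delta|U)=J(X)-R_\Delta(X+N)+R_\Delta(N).
\end{equation}
Let $V$ be either $X+N$ or $N$, so that $\E[V^2]\leq v$. For $|t|\geq\Delta/2$, Chebyshev's inequality bounds the tail probabilities by $v/t^2\leq1/2$. By \eqref{eq:Rup1} and $\Hb(p)\leq p\log(e/p)$,
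\[
0\leq R_\Delta(V)\leq2\int_{\Delta/2}^\infty\frac v{t^2}\log\frac{et^2}v\dd t=\frac{4v}\Delta\Bigl(3+\log\frac{\Delta^2}{4v}\Bigr).
\]
Maximizing \eqref{eq:master} over $X$ proves Theorem~\ref{thm:lowres}.

We turn to Corollary~\ref{cor:gamma}. Concavity of $\Hb$ gives $S(X+N)\geq S(X)$. Revealing $N$ to the receiver gives $J(X)\leq S(X)$. For \eqref{eq:g0}, it thus suffices to show that $\sup S(X)=\Gamma_0$.

By \eqref{eq:quantile}, $S(X)=\E[\Lambda X]$ when $X$ is realized as a nondecreasing function of $\Lambda$. The function $x\mapsto\Lambda x-x^2/(2s)$ is maximized on $[-A,A]$ at $[s\Lambda]_A$. This is nondecreasing in $\Lambda$ and has power $P$, so it maximizes $S(X)$. In \eqref{eq:g1}, the lower bound is the value of $J$ at a Gaussian input, and the upper bound follows from \eqref{eq:quantile}.

\subsection{Proof of Theorem~\ref{thm:exp}}
\label{sec:pf2}
\subsubsection{Part i)}
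Let $V=X+N$ with $|X|\leq A$. Then $\Phi(t-A)\leq F_V(t)\leq\Phi(t+A)$. So for $t\geq0$, both $\ell_V(t)$ and $-\ell_V(-t)$ are at least $t^2/2-O(1+t)$, uniformly in $X$. Since $t^2+(t+\Delta)^2\geq\Delta^2/2$, \eqref{eq:Rup2} gives
\begin{equation}
\label{eq:Rpeak}
R_\Delta(V)\leq e^{-\Delta^2/4+O(\Delta)} .
\end{equation}
This includes the case $V=N$, and the claim follows from \eqref{eq:master}.

\subsubsection{Part ii)}
We need the tail behavior of the optimal output law.

\begin{lemma}
\label{lem:tail}
For $P>0$, the supremum $\Gamma(P)$ is attained by a symmetric $X^*$, and $\lambda=\Gamma'(P)$ exists and is positive. With $F=F_{X^*+N}$ and $\ell=\ell_{X^*+N}$, we have $\ell(t)/t\to2\lambda$ as $|t|\to\infty$. Every $X$ with $\E[X^2]\leq P$ satisfies
\begin{equation}
\label{eq:stab}
J(X)\leq\Gamma(P)-\int d\bigl(F_{X+N}(t)\bigm\|F(t)\bigr)\dd t .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:tail}.\end{proof}

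By Lemma~\ref{lem:tail}, $\sup_{|t|\leq\Delta}|\ell(t)-2\lambda t|=o(\Delta)$, and $\Hb(F(t))=e^{-2\lambda|t|+o(|t|)}$. Using the input $X^*$ in \eqref{eq:master} and applying \eqref{eq:Rup2}, we get
\[
\Gamma(P)-\Delta\,C_\Delta(P)\leq R_\Delta(X^*+N)\leq e^{-2\lambda\Delta+o(\Delta)} .
\]

For the opposite inequality, let $X$ be admissible and let $G=F_{X+N}$. By \eqref{eq:master}, \eqref{eq:stab}, and \eqref{eq:Rlow},
\[
\Gamma(P)-\Delta\,I(X;Y_\Delta|U)\geq\int d(G(t)\|F(t))\dd t+\int G(t)\bigl(1-G(t+\Delta)\bigr)\dd t-R_\Delta(N).
\]
Set $p=F(-\Delta/2-1)=1-F(\Delta/2+1)=e^{-\lambda\Delta+o(\Delta)}$. Suppose first that $G(-\Delta/2-1/2)$ and $1-G(\Delta/2+1/2)$ are both at least $p/2$. Then the second integrand is at least $p^2/4$ for $|t+\Delta/2|\leq1/2$. Otherwise, monotonicity of $F$ and $G$ gives $|F-G|\geq p/2$ on an interval of length $1/2$. On that interval the first integrand is at least $p^2/2$, by Pinsker's inequality. In both cases the two integrals add up to at least $p^2/4$. Hence, by \eqref{eq:Rpeak},
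\[
\Gamma(P)-\Delta\,C_\Delta(P)\geq p^2/4-R_\Delta(N)=e^{-2\lambda\Delta+o(\Delta)} .
\]
This completes the proof of Theorem~\ref{thm:exp}.

\section{Capacity at Low SNR}
\label{sec:lowsnr}
\subsection{Main Results}
Let $f_x(y)=f(y-x)$ and $D(x)=D(f_x\|f)$. For $P<1$, set
\[
T\triangleq\sqrt{2\log(1/P)},
\]
and let $a^*$ be the unique solution in $[T,\infty)$ of
\begin{equation}
\label{eq:cubic}
4T^3-3T^2a=(a-\Delta)_+^2(a+2\Delta).
\end{equation}
Define
\[
\Psi\triangleq\begin{cases}
\dfrac{D(A)}{A^2},&A\leq T,\\[3mm]
\dfrac{3T^2a-2T^3-(a-\Delta)_+^3}{6\Delta a^2}\quad\text{with }a=\min\{A,a^*\},&A>T.
\end{cases}
\]

\begin{theorem}
\label{thm:lowsnr}
There are absolute constants $\kappa$ and $P_0>0$ such that, for all $P\leq P_0$, $\Delta>0$, and $A\in[\sqrt P,\infty]$,
\[
\left|\frac{C_\Delta(P,A)}{P\,\Psi}-1\right|\leq\frac\kappa T .
\]
If $A\leq T/4$, the right-hand side may be replaced by $\kappa P^{3/4}$.
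\end{theorem}
\begin{proof}See Section~\ref{sec:pf3}.\end{proof}

For fixed $\Delta$, the choices $A=\infty$ and $A^2/P$ fixed recover Theorems~3 and~4 of \cite{koch}, respectively. For fixed $\Delta$ and fixed finite $A$, the slope at zero power is $D(A)/A^2$. Without a peak constraint, the limits $P\downarrow0$ and $\Delta\to\infty$ interact, and the transition occurs when $\Delta$ is of order $T$. The next result describes both sides of this transition.

\begin{corollary}
\label{cor:sides}
Let $A=\infty$ and $P\downarrow0$.
\begin{enumerate}
\item[i)] For fixed $\Delta$, we have $\displaystyle C_\Delta(P)=\frac P2\Bigl(1-\frac\Delta T+O(T^{-3/2})\Bigr)$.
\item[ii)] Uniformly in $\Delta\geq4T/3$, we have $\displaystyle C_\Delta(P)=\frac{3PT}{16\Delta}\bigl(1+O(1/T)\bigr)$. Consequently, $\Gamma(P)=\frac3{16}PT\,(1+O(1/T))$.
\end{enumerate}
\end{corollary}
\begin{proof}See Section~\ref{sec:pfc2}.\end{proof}

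Together, Theorems~\ref{thm:lowres} and~\ref{thm:lowsnr} cover every way in which the SNQNR can vanish.

\begin{corollary}
\label{cor:all}
Let $\hat C=P\Psi$ if $P^2(1+\Delta)\leq1$, and let $\hat C=\Gamma(P,A)/\Delta$ otherwise. Then
\[
\frac{C_\Delta(P,A)}{\hat C}\to1\qquad\text{as }\SNQNR\to0,
\]
uniformly over $P>0$, $\Delta>0$, and $A\in[\sqrt P,\infty]$.
\end{corollary}
\begin{proof}See Section~\ref{sec:pfc3}.\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowsnr}}
\label{sec:pf3}
We take $P_0$ small enough that $T\geq4$, and we use the notation
\begin{gather*}
\bar\Delta=1+\Delta,\qquad\tau(y)=(|y|-\Delta/2)_+,\qquad\eta(x)=\min\{1,x/\Delta\},\\
\psi(t)=\tfrac12\min\{t,T\}^2,\qquad g(x)=\frac1\Delta\int_{(x-\Delta)_+}^x\psi(t)\dd t .
\end{gather*}
The following two lemmas are proved in Appendix~\ref{app:noise}.

\begin{lemma}
\label{lem:noise}
For every $\Delta>0$,
\begin{equation}
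\label{eq:fbounds}
\phi(\tau(y)+1)\leq\bar\Delta f(y)\leq2e^{-\tau(y)^2/2},\qquad y\in\mathbb R,
\end{equation}
and $\nu=-\log f$ satisfies $0\leq\nu''\leq1$. The function $D(x)/x^2$ is nondecreasing on $(0,\infty)$ and is at least $1/(\kappa\bar\Delta)$. As $x\downarrow0$, it tends to half the Fisher information of $f$.
\end{lemma}

\begin{lemma}
\label{lem:clip}
Let $x\geq1$, let $w$ be a measurable function on $\mathbb R$, and let $c>0$. There is a constant $c'$, depending only on $c$, for which the following statements hold, also when $T$ is replaced by $\infty$.
\begin{enumerate}
\item[a)] If $-c\leq w\leq\psi(\tau)+c(1+\tau)$, then $\int(f_x-f)w\leq g(x)+c'x\eta(x)$.
\item[b)] If $\psi(\tau)-c\leq w\leq c(1+\tau^2)$, then $\int(f_x-f)w\geq g(x)-c'x\eta(x)$.
\end{enumerate}
\end{lemma}

Since $f_x$ and $f$ have the same entropy, $D(x)=\int(f_x-f)w$ with $w=-\log(\bar\Delta f)$. For $x\leq T$, the value $g(x)$ does not change when $T$ is replaced by $\infty$. Thus \eqref{eq:fbounds} and Lemma~\ref{lem:clip} give
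\begin{equation}
\label{eq:Dg}
|D(x)-g(x)|\leq\kappa x\eta(x),\qquad1\leq x\leq T .
\end{equation}

\subsubsection{The Case $A\leq T/4$}
If $f_Y$ is the density of $X+Z$, then $I(X;X+Z)=\E[D(X)]-D(f_Y\|f)$. As $D$ is even, Lemma~\ref{lem:noise} yields $C_\Delta(P,A)\leq PD(A)/A^2$.

For a lower bound, let $X$ equal $\pm A$ with probability $P/(2A^2)$ each, and let it be zero otherwise. Then $\E[D(X)]=PD(A)/A^2$ and
\[
f_Y(y)-f(y)=\frac P2\int_{-1}^1(1-|s|)f''(y-sA)\dd s .
\]
Bounding relative entropy by the $\chi^2$-divergence and using Jensen's inequality, we obtain
\begin{equation}
\label{eq:chi}
D(f_Y\|f)\leq\frac{P^2}4\sup_{|x|\leq A}\int\frac{f''(y-x)^2}{f(y)}\dd y .
\end{equation}

For $\Delta\geq1$, we have $\Delta f''(y)=\phi'(y+\Delta/2)-\phi'(y-\Delta/2)$ and $\tau(y)\leq|y\pm\Delta/2|$. By \eqref{eq:fbounds}, the integral in \eqref{eq:chi} is then at most
\[
\frac{4\bar\Delta}{\Delta^2}\int\frac{\phi'(s)^2}{\phi(|s|+A+2)}\dd s .
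\]
For $\Delta<1$, we use $f''(y)=\E[\phi''(y-U)]$ and Jensen's inequality, and get the bound $2\int\phi''(s)^2/\phi(|s|+A+2)\dd s$. Since $\frac12(|s|+A+2)^2\leq\frac34s^2+2A^2+24$, both bounds are at most $\kappa e^{2A^2}/\bar\Delta$.

By Lemma~\ref{lem:noise}, the relative error is therefore at most $\kappa Pe^{2A^2}\leq\kappa P^{3/4}$. This is also at most $\kappa/T$.

\subsubsection{The Case $A>T/4$}
Let $\Theta=\max_{0<x\leq A}g(x)/x^2$. We first locate the maximum. For $x\leq T$, we have $g(x)/x^2=\frac1{2\Delta}\int_0^\Delta(1-t/x)_+^2\dd t$, which increases with $x$. For $x\geq T+\Delta$, the function $g$ is constant. In between,
\[
6\Delta g(x)=3T^2x-2T^3-(x-\Delta)_+^3,
\]
and the derivative of $g(x)/x^2$ has the sign of $4T^3-3T^2x-(x-\Delta)_+^2(x+2\Delta)$. This expression is strictly decreasing, positive at $T$, and negative at $T+\Delta$. So the maximum is attained at $a=\min\{A,a^*\}$. In particular, $\Theta=\Psi$ if $A>T$, and $\Theta=g(A)/A^2$ if $A\leq T$.

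Set $a_0=\min\{A,T\}>T/4$, and note that $a\geq a_0\geq1$. Restricting the integral that defines $g(a_0)$ to $t\geq a_0/2$ shows that $\Theta\geq\eta(a_0)/16$. Consequently,
\begin{equation}
\label{eq:rel}
\frac{\eta(x)}x=\frac1{\max\{x,\Delta\}}\leq\frac{\eta(a_0)}{a_0}\leq\frac{64\,\Theta}T,\qquad x\geq a_0 .
\end{equation}
By \eqref{eq:Dg} and \eqref{eq:rel}, we have $|\Psi-\Theta|\leq\kappa\Theta/T$ also when $A\leq T$. It thus suffices to prove that $|C_\Delta(P,A)-P\Theta|\leq\kappa P\Theta/T$.

\emph{Lower bound.} Let $X=a$ with probability $p=P/a^2$, and let $X=0$ otherwise. The output density is $r=(1-p)f+pf_a$. With $w=-\log(\bar\Delta r)$,
\[
I(X;X+Z)=pD(f_a\|r)+(1-p)D(f\|r)\geq p\bigl[D(f_a\|r)-D(f\|r)\bigr]=p\int(f_a-f)w .
\]
Since $p\leq P=e^{-T^2/2}$, \eqref{eq:fbounds} gives $\frac12\phi(\tau+1)\leq\bar\Delta r\leq4e^{-\psi(\tau)}$. Lemma~\ref{lem:clip}b) and \eqref{eq:rel} now show that $C_\Delta(P,A)\geq P\Theta(1-\kappa/T)$.

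\emph{Upper bound.} Let
\[
\epsilon=\frac P{T^2\bar\Delta},\qquad r(y)=f(y)+\frac\epsilon2e^{-\tau(y)}\ind{|y|>\Delta/2},\qquad\tilde D(x)=\int f_x\log\frac{f_x}r .
\]
The function $r$ integrates to $1+\epsilon$. The duality bound \cite[Th.~5.1]{lm} states that mutual information is at most the average relative entropy between the channel law and any fixed output law. Applied to $r/(1+\epsilon)$, it gives
\begin{equation}
\label{eq:dual}
I(X;X+Z)\leq\E[\tilde D(X)]+\epsilon .
\end{equation}
The function $\tilde D$ is even. Since $r\geq f$, we have $\tilde D\leq D$ and, with $w=-\log(\bar\Delta r)$,
\[
\tilde D(x)=\int(f_x-f)w+\int f\log\frac fr\leq\int(f_x-f)w .
\]

By \eqref{eq:fbounds}, $w\geq-\log3$ everywhere, and $w\leq\psi(\tau)+\tau+\kappa$ where $\tau\leq T$. Where $\tau>T$, the second term of $r$ gives $w\leq\log(2T^2/P)+\tau\leq\psi(\tau)+3\tau+1$. So Lemma~\ref{lem:clip}a) applies, and
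\begin{equation}
\label{eq:Dtilde}
\tilde D(x)\leq g(x)+\kappa x\eta(x),\qquad x\geq1 .
\end{equation}
For $a_0\leq x\leq A$, this and \eqref{eq:rel} give $\tilde D(x)\leq x^2\Theta(1+\kappa/T)$. For $0\leq x\leq a_0$, the same bound follows from $\tilde D(x)\leq x^2D(a_0)/a_0^2$ and \eqref{eq:Dg}. Finally, $\epsilon\leq P\eta(a_0)/a_0\leq64P\Theta/T$. Substituting these bounds in \eqref{eq:dual} proves Theorem~\ref{thm:lowsnr}.

\subsection{Proof of Corollary~\ref{cor:sides}}
\label{sec:pfc2}
\subsubsection{Part i)}
Here the implied constants may depend on $\Delta$. As $|y|\to\infty$, we have $f(y)\sim\phi(\tau(y))/(\Delta\tau(y))$. Hence $\nu(y)=y^2/2-\Delta|y|/2+O(\log(2+|y|))$, and
\begin{equation}
\label{eq:Dlarge}
D(x)=\E[\nu(x+Z)-\nu(Z)]=\frac{x^2}2-\frac{\Delta x}2+O(\log x),\qquad x\to\infty .
\end{equation}

Let $x_1=T+\sqrt T$. For $0<x\leq x_1$, Lemma~\ref{lem:noise} and \eqref{eq:Dlarge} give
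\[
\frac{\tilde D(x)}{x^2}\leq\frac{D(x_1)}{x_1^2}=\frac12-\frac\Delta{2T}+O(T^{-3/2}).
\]
For $x>x_1$, \eqref{eq:Dtilde} and $g\leq T^2/2$ give $\tilde D(x)/x^2\leq\frac12-T^{-1/2}+O(1/T)$, which is eventually smaller. Since $\epsilon\leq P/T^2$, the upper bound follows from \eqref{eq:dual}.

For the lower bound, let $X$ equal $x=T-\sqrt T$ with probability $p=P/x^2$, and let it be zero otherwise. The output density is at most $f+pf_x$, so
\[
I(X;X+Z)\geq p\Bigl(D(x)-\E\log\bigl(1+pe^{\nu(x+Z)-\nu(Z)}\bigr)\Bigr).
\]
From $\nu'(0)=0$ and $0\leq\nu''\leq1$, we get $\nu(x+Z)-\nu(Z)\leq x|Z|+x^2/2$. Moreover, $\log p\leq-T^2/2\leq-x^2/2-x\sqrt T$. The expectation is thus at most $\log2+x\E[(|Z|-\sqrt T)_+]=O(1)$. The claim now follows from \eqref{eq:Dlarge}.

\subsubsection{Part ii)}
If $\Delta\geq4T/3$, then $a^*=4T/3$ solves \eqref{eq:cubic}, and $\Psi=3T/(16\Delta)$. The first statement is therefore a case of Theorem~\ref{thm:lowsnr}. The second follows from Theorem~\ref{thm:lowres} upon letting $\Delta\to\infty$.

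\subsection{Proof of Corollary~\ref{cor:all}}
\label{sec:pfc3}
If $P^2(1+\Delta)\leq1$, then $P^5\leq\SNQNR$, and Theorem~\ref{thm:lowsnr} applies.

Otherwise $\SNQNR\geq(1+\Delta)^{-5/2}$, so $\Delta\to\infty$ and $v/\Delta^2\to0$. We claim that
\[
\Gamma(P,A)\geq\Gamma(P,\sqrt P)\geq\min\{P,\sqrt P\}/\kappa .
\]
For small $P$, this follows from Theorem~\ref{thm:lowsnr} and Lemma~\ref{lem:noise} upon letting $\Delta\to\infty$. For large $P$, it follows from \eqref{eq:g0}, and for the remaining $P$ it follows by monotonicity. The relative error in Theorem~\ref{thm:lowres} is therefore at most $\kappa(\sqrt v/\Delta)\log(\Delta^2/v)$ if $P\geq1$, and at most $\kappa\Delta^{-1/2}\log\Delta$ if $(1+\Delta)^{-1/2}<P<1$. Both bounds tend to zero.

\section{Oversampling}
\label{sec:over}
\subsection{Main Result}
We now sample the ideally bandlimited Gaussian channel $m$ times per Nyquist interval, where $m\geq1$ is an integer. Let $(N_k)_{k\in\mathbb Z}$ be independent standard Gaussians. Extend the input $\mathbf X=(X_1,\dots,X_n)$ by zeros, and set $\xi_k=X_k+N_k$. With $\sinc t=\sin(\pi t)/(\pi t)$, the samples and their quantized versions are
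\[
V_j=\sum_{k\in\mathbb Z}\xi_k\sinc(j/m-k),\qquad Y_j=q_\Delta(V_j+U_j),\qquad j=1,\dots,nm .
\]
The dithers $U_j$ are independent copies of $U$, independent of everything else. As in \cite{kl10}, we define the capacity per Nyquist interval through mutual information:
\[
C_{\Delta,m}(P)\triangleq\liminf_{n\to\infty}\frac1n\sup I(\mathbf X;\mathbf Y|\mathbf U),
\]
where the supremum is subject to $\sum_k\E[X_k^2]\leq nP$. There is no peak constraint, and $C_{\Delta,1}(P)=C_\Delta(P)$.

\begin{theorem}
\label{thm:over}
Fix $P>0$. Uniformly in $m\geq1$,
\begin{enumerate}
\item[i)] $\displaystyle\frac\Delta m\,C_{\Delta,m}(P)\to\Gamma(P)$ as $\Delta/m\to\infty$;
\item[ii)] $\displaystyle C_{\Delta,m}(P)\to\frac12\log(1+P)$ as $\Delta/m\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:pf4}.\end{proof}

At low resolution, oversampling thus multiplies capacity asymptotically by $m$. It recovers the whole quantization loss once $m$ is much larger than $\Delta$. For comparison, the error of the linear reconstruction studied by Zamir and Feder \cite{zf95} depends on $\Delta^2/m$.

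\subsection{Proof of Theorem~\ref{thm:over}}
\label{sec:pf4}
Write $\mathbf V=\mathbf V^X+\mathbf V^N$ for the signal and noise parts of the samples. Two standard facts about bandlimited functions will be used. First, $\sum_k\sinc^2(t-k)=1$, so each $V_j^N$ is standard Gaussian. Second, the matrix
\[
\mathbf M=\bigl(m^{-1/2}\sinc(j/m-k)\bigr)_{1\leq j\leq nm,\;k\in\mathbb Z}
\]
has operator norm at most one. In particular, $\sum_j\E[(V_j^X)^2]\leq nmP$.

Let $\mathcal H(\mathbf V)=H(\mathbf Y|\mathbf U)$, regarded as a functional of the law of the vector being quantized. It is invariant under translation, because a shifted dither is still uniform modulo $\Delta$. Thus
\begin{equation}
\label{eq:over}
I(\mathbf X;\mathbf Y|\mathbf U)=\mathcal H(\mathbf V)-\mathcal H(\mathbf V^N),\qquad\Delta\,\mathcal H(\mathbf V)\leq\sum_jS(V_j),
\end{equation}
where the inequality follows from subadditivity of entropy and \eqref{eq:exact}.

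\subsubsection{Part i)}
We show that the inequality in \eqref{eq:over} is asymptotically tight for slowly varying inputs.

\begin{lemma}
\label{lem:decouple}
Let $X$ have zero mean and $\E[X^2]\leq P$. Let the input be constant on consecutive blocks of $b$ symbols, with block values that are independent copies of $X$. Then
\[
\liminf_{b\to\infty}\ \liminf_{\Delta/m\to\infty}\ \liminf_{n\to\infty}\ \frac\Delta{nm}\mathcal H(\mathbf V)\geq S(X+N).
\]
\end{lemma}
\begin{proof}
Let $N_j'$ be the sum $\sum_{|k-j/m|\leq b}N_k\sinc(j/m-k)$, rescaled to unit variance. Set $V_j'=X_{\lceil j/m\rceil}+N_j'$. Each $V_j'$ has the law of $X+N$, and $\E[(N_j'-V_j^N)^2]\leq\kappa/b$.

For $0\leq\theta\leq1$ and $|\omega|\leq\pi$, we have $|e^{\mathrm i\theta\omega}-1|\leq|e^{\mathrm i\omega}-1|$. By Parseval's theorem, the interpolated signal $X(t)=\sum_kX_k\sinc(t-k)$ therefore satisfies
\[
\sum_k\E\bigl[(X(k-\theta)-X_k)^2\bigr]\leq\sum_k\E\bigl[(X_{k-1}-X_k)^2\bigr]\leq2P(n/b+2).
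\]
Hence $\delta\triangleq\frac1{nm}\sum_j\E|V_j-V_j'|$ obeys $\limsup_n\delta\leq\kappa\sqrt{(P+1)/b}$ for every $m$.

We next compare the entropies. Let $Y_j'=q_\Delta(V_j'+U_j)$, and let $p_j(t)$ be the probability that $t$ lies between $V_j$ and $V_j'$. Given $Y_j$ and $U_j$, the value $Y_j'$ is determined by the set of quantizer thresholds that lie between $V_j$ and $V_j'$. So
\[
\Delta\,H(Y_j'|Y_j,U_j)\leq\int\Hb(p_j(t))\dd t .
\]
Note that $\int p_j=\E|V_j-V_j'|$ and $\int|t|p_j\leq\frac12\E[V_j^2+V_j'^2]$. We apply the inequality $\Hb(p)\leq p\log(1/z)+z$, valid for all $z>0$, with $z=\epsilon^2e^{-\epsilon|t|}$ and $0<\epsilon<1$. Summing over $j$ yields
\begin{equation}
\label{eq:cont}
\frac\Delta{nm}\bigl[\mathcal H(\mathbf V')-\mathcal H(\mathbf V)\bigr]\leq2\delta\log\frac1\epsilon+\epsilon(P+3).
\end{equation}

Fix $0<\rho\leq\Delta/2$. Call $j$ \emph{isolated} if $|U_j|\leq\rho$ and $|U_i|>\rho$ for all $i$ with $0<|i-j|\leq2bm$. Isolated indices are more than $2bm$ apart. Given $\mathbf U$, the corresponding $V_j'$ are therefore independent. As $Y_j'$ determines $\ind{V_j'\geq-U_j}$, we obtain
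\[
\frac\Delta{nm}\mathcal H(\mathbf V')\geq\frac\Delta{nm}\,\E\Bigl[\sum_{j\text{ isolated}}\Hb\bigl(F_{X+N}(-U_j)\bigr)\Bigr]\geq\Bigl(1-\frac{8bm\rho}\Delta\Bigr)\int_{-\rho}^\rho\Hb(F_{X+N}(t))\dd t .
\]
Combine this with \eqref{eq:cont}, and let $n$, $\Delta/m$, $\rho$, $b$, and $1/\epsilon$ tend to infinity, in this order.
\end{proof}

By \eqref{eq:over}, $\Delta\mathcal H(\mathbf V^N)\leq nmS(N)$. Lemma~\ref{lem:decouple} with $X=X^*$ then gives $\liminf\frac\Delta mC_{\Delta,m}(P)\geq J(X^*)=\Gamma(P)$.

Conversely, since $\Gamma$ is concave and nondecreasing, every permitted input satisfies
\[
\Delta\,\mathcal H(\mathbf V)\leq\sum_j\Bigl[\Gamma\bigl(\E[(V_j^X)^2]\bigr)+S(N)\Bigr]\leq nm\bigl[\Gamma(P)+S(N)\bigr].
\]
Lemma~\ref{lem:decouple} with $X=0$ shows that $\frac\Delta{nm}\mathcal H(\mathbf V^N)$ is asymptotically at least $S(N)$. In view of \eqref{eq:over}, this proves Part~i).

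\subsubsection{Part ii)}
Data processing gives $C_{\Delta,m}(P)\leq\frac12\log(1+P)$. For the lower bound, let $X_1,\dots,X_n$ be independent centered Gaussians of variance $P$. Set $v=P+1$ and $\epsilon=\Delta/m$. We will show that the receiver can estimate $\xi_1,\dots,\xi_n$ accurately. Define
\[
\beta_j=\sum_{k\notin\{1,\dots,n\}}\sinc^2(j/m-k),\qquad\bar\beta=\frac1{nm}\sum_j\beta_j .
\]
The decay of the sinc function implies that $\bar\beta\to0$ as $n\to\infty$.

Let $\mathbf W=(\lfloor\xi_k/\epsilon\rfloor)_{k=1}^n$. Then $H(\mathbf W)=n(\log(1/\epsilon)+O(1))$ as $\epsilon\downarrow0$, and $\Var(V_j|\mathbf W)\leq\epsilon^2+\beta_j$. We use $\mathcal H(\mathbf V)\leq H(\mathbf W)+H(\mathbf Y|\mathbf U,\mathbf W)$, and apply \eqref{eq:over} and \eqref{eq:quantile} conditionally on $\mathbf W$. This gives
\begin{equation}
\label{eq:ent}
\limsup_{n\to\infty}\frac\Delta{nm}\mathcal H(\mathbf V)=O\bigl(\epsilon\log(1/\epsilon)\bigr),
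\end{equation}
with a constant that depends only on $P$.

Let the receiver draw $\mathbf V'$ from the conditional law of $\mathbf V$ given $(\mathbf Y,\mathbf U)$, using independent randomness. Then $q_\Delta(V_j'+U_j)=q_\Delta(V_j+U_j)$ for all $j$, almost surely. So, given $(\mathbf V,\mathbf V')$, the dither lies in a set whose prior probability is $\prod_j(1-|V_j-V_j'|/\Delta)_+$. It follows that
\[
\frac1\Delta\sum_j\E|V_j-V_j'|\leq I(\mathbf V,\mathbf V';\mathbf U).
\]
On the other hand, $\mathbf V$ is independent of $\mathbf U$, and $\mathbf V,\mathbf V'$ are conditionally independent and identically distributed given $(\mathbf U,\mathbf Y)$. Hence
\[
I(\mathbf V,\mathbf V';\mathbf U)=I(\mathbf V';\mathbf U|\mathbf V)\leq I(\mathbf V';\mathbf U,\mathbf V)=I(\mathbf V';\mathbf U,\mathbf Y)=I(\mathbf V;\mathbf U,\mathbf Y)=\mathcal H(\mathbf V).
\]
Both $V_j$ and $V_j'$ are centered Gaussians of variance at most $v$, so $\E[(V_j-V_j')^4]\leq48v^2$. H\"older's inequality and \eqref{eq:ent} now show that
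\[
\gamma^2\triangleq\limsup_{n\to\infty}\frac1{nm}\E\|\mathbf V-\mathbf V'\|^2=O\Bigl(\bigl(\epsilon\log(1/\epsilon)\bigr)^{2/3}\Bigr).
\]

Set $\hat\xi=m^{-1/2}\mathbf M^{\mathsf T}\mathbf V'$ and $\mathbf G=\mathbf M^{\mathsf T}\mathbf M$. Since $\mathbf V=\sqrt m\,\mathbf M\xi$, we have $\|\hat\xi-\mathbf G\xi\|^2\leq\|\mathbf V'-\mathbf V\|^2/m$. Since $0\preceq\mathbf G\preceq\mathbf I$, we also have
\[
\sum_{k=1}^n\E\bigl[(\xi_k-(\mathbf G\xi)_k)^2\bigr]\leq v\sum_{k=1}^n(1-\mathbf G_{kk})=vn\bar\beta .
\]
Thus $\limsup_n\frac1n\sum_{k=1}^n\E[(\xi_k-\hat\xi_k)^2]\leq\gamma^2$.

The estimate $(P/v)\xi_k$ of $X_k$ has mean squared error $P/v$. The estimates $(P/v)\hat\xi_k$ therefore have asymptotic average error at most $(\sqrt{P/v}+\gamma)^2$. By the Gaussian rate-distortion function,
\[
C_{\Delta,m}(P)\geq\frac12\log\frac P{(\sqrt{P/v}+\gamma)^2}.
\]
This tends to $\frac12\log(1+P)$ as $\epsilon\downarrow0$, which proves Part~ii).

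\section{Conclusion}
\label{sec:concl}
We have found the capacity of the dither-quantized Gaussian channel to first order whenever the SNQNR vanishes. It is not a function of the SNQNR. A coarse dithered quantizer places a threshold near the signal in a fraction of order $1/\Delta$ of the channel uses, and in those uses it acts as a 1-bit quantizer with a known random threshold. This explains the factor $1/\Delta$, the form of $\Gamma$, and the linear gain from oversampling.

Two questions remain open. We have no closed form for $\Gamma(P,A)$ at moderate $P$, although \eqref{eq:g1} is a narrow bracket when $A=\infty$. Also, Theorem~\ref{thm:over} does not give the capacity when $\Delta/m$ has a finite positive limit.

\appendix
\section{Proof of Lemma~\ref{lem:tail}}
\label{app:tail}
The laws with $\E[X^2]\leq P$ form a weakly compact set. On this set $J$ is continuous, by Chebyshev's inequality and dominated convergence. So a maximizer $X^*$ exists. Since $J$ is concave and invariant under reflection, we may take $X^*$ symmetric.

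Let $\lambda$ be any supergradient of $\Gamma$ at $P$. It is positive, because $\Gamma$ is concave and, by \eqref{eq:g1}, unbounded. With $c=\Gamma(P)-\lambda P$, every $X$ of finite power satisfies $J(X)\leq c+\lambda\E[X^2]$. In particular, $\E[X^{*2}]=P$.

\emph{Optimality conditions.} Define $i(x)=\int d(\Phi(t-x)\|F(t))\dd t$. For every $X$,
\begin{equation}
\label{eq:golden}
\E[i(X)]=J(X)+\int d\bigl(F_{X+N}(t)\bigm\|F(t)\bigr)\dd t,
\end{equation}
and the same identity holds with any other reference function in place of $F$.

Let $X_\epsilon$ equal $x$ with probability $\epsilon$ and $X^*$ otherwise. Let $i_\epsilon$ be defined like $i$, with $F_{X_\epsilon+N}$ in place of $F$. Then
\[
(1-\epsilon)\Gamma(P)+\epsilon\,i_\epsilon(x)\leq(1-\epsilon)\E[i_\epsilon(X^*)]+\epsilon\,i_\epsilon(x)=J(X_\epsilon)\leq(1-\epsilon)\Gamma(P)+\epsilon(c+\lambda x^2).
\]
Letting $\epsilon\downarrow0$ and applying Fatou's lemma gives
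\begin{equation}
\label{eq:kkt}
i(x)\leq c+\lambda x^2,\qquad x\in\mathbb R .
\end{equation}
Together with \eqref{eq:golden}, this proves \eqref{eq:stab}. Since $\E[i(X^*)]=c+\lambda P$, equality holds in \eqref{eq:kkt} almost surely under the law of $X^*$.

\emph{Growth of $\ell$.} The function $\ell$ is odd and increasing. By symmetry of $X^*$, we have $F\geq\Phi/2$ and $1-F\geq Q/2$, so $|\ell(t)|\leq\kappa(1+t^2)$. Let $L(x)=\int_0^x\ell$, which is even and convex. From $d(z\|F)=-\Hb(z)-z\ell-\log(1-F)$, we obtain
\[
i(x)-i(0)=\int\bigl(\Phi(t)-\Phi(t-x)\bigr)\ell(t)\dd t=\E[L(x+N)]-\E[L(N)] .
\]
In particular, $i$ is continuous, so \eqref{eq:kkt} is an equality on the support $\mathcal S$ of $X^*$.

By Jensen's inequality and \eqref{eq:kkt}, $L(x)\leq\lambda x^2+O(1)$. Since $t\ell(t)\leq L(2t)$, it follows that $|\ell(t)|=O(1+|t|)$. Hence $\E[L(x+N)]=L(x)+O(1+|x|)$, and
\begin{equation}
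\label{eq:Lsupp}
L(x)=\lambda x^2+O(1+|x|),\qquad x\in\mathcal S .
\end{equation}
It also follows that $1-F(t)\geq e^{-O(t)}$ as $t\to\infty$. So $\mathcal S$ is unbounded.

\emph{Gaps in the support.} Let $(a,b)$ be a component of the complement of $\mathcal S$, with $0\leq a<b$ and $b$ large. Set $r=b^{2/3}$, and suppose that $b-a>2r$. Since $Q(r)\leq e^{-b^{4/3}/2}$ and $1-F(b)\geq e^{-O(b)}$,
\[
1-F(a+r)\leq\Pr(X^*\geq b)+Q(r)\leq2(1-F(b))+Q(r)\leq3(1-F(b)).
\]
As $F\geq1/2$ on $[0,\infty)$, this implies $\ell(b)-\ell(a+r)\leq\log6$. With $h=(b-a)/2$, we get
\[
L(a)+L(b)-2L(a+h)=\int_a^{a+h}\bigl(\ell(t+h)-\ell(t)\bigr)\dd t\leq r\,\ell(b)+h\log6=O(b^{5/3}).
\]
By \eqref{eq:Lsupp} and the bound $L(x)\leq\lambda x^2+O(1)$, the left-hand side is at least $2\lambda h^2-O(b)$. So $b-a=O(b^{5/6})$, and this estimate is trivial when $b-a\leq2r$.

The gaps are thus $o(b)$. By monotonicity of $L$ on $[0,\infty)$ and \eqref{eq:Lsupp}, we conclude that $L(x)/x^2\to\lambda$. Comparing $\ell(t)$ with the difference quotients of the convex function $L$ over $[(1-\delta)t,t]$ and $[t,(1+\delta)t]$, and then letting $\delta\downarrow0$, gives $\ell(t)/t\to2\lambda$. Finally, $X^*$ was chosen before $\lambda$, so the supergradient is unique and $\lambda=\Gamma'(P)$.

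\section{Appendix to Section~\ref{sec:pf3}}
\label{app:noise}
\subsection{Proof of Lemma~\ref{lem:noise}}
Every point of $[y-\Delta/2,y+\Delta/2]$ has modulus at least $\tau=\tau(y)$. Hence $f(y)\leq\phi(\tau)$ and $\Delta f(y)\leq\Pr(|N|\geq\tau)\leq e^{-\tau^2/2}$. The same interval meets $[-\tau-1,\tau+1]$ in a set of length at least $\min\{\Delta,1\}$. These facts prove \eqref{eq:fbounds}.

Differentiating $f(y)=\E[\phi(y-U)]$ gives $\nu''(y)=1-\Var(U|Z=y)\leq1$, and log-concavity gives $\nu''\geq0$. The derivative of $\Var(U|Z=y)$ is the third central moment of $U$ given $Z=y$. We show that this moment is negative for $y>0$. This is an inequality of GHS type \cite{emn}, for which we give a direct argument.

The conditional density $p(u)$ is proportional to $\phi(u-y)$ on $[-\Delta/2,\Delta/2]$, and its mean $\mu$ lies in $(0,\Delta/2)$. Let $s_0=\Delta/2-\mu$ and $k(s)=p(\mu+s)-p(\mu-s)$ for $s>0$. On $(s_0,\infty)$, the function $k$ is nonpositive, and it is negative on an interval. On $(0,s_0)$, it has the sign of $y-\mu$. Since $\int_0^\infty sk(s)\dd s=0$, that sign is positive. Therefore
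\[
\int_0^\infty s^3k(s)\dd s=\int_0^\infty s(s^2-s_0^2)k(s)\dd s<0 .
\]

Thus $\nu''$ is even and increasing in $|y|$. Since $f$ is even and unimodal, $|x+Z|$ is stochastically increasing in $x\geq0$. So $D''(x)=\E[\nu''(x+Z)]$ is nondecreasing for $x\geq0$. As $D(0)=D'(0)=0$,
\[
\frac{D(x)}{x^2}=\int_0^1(1-s)D''(sx)\dd s
\]
is nondecreasing and tends to $D''(0)/2$ as $x\downarrow0$.

Here $D''(0)=\int f'^2/f$ is the Fisher information. For $\Delta\leq1$, it is at least $12/13$ by the Cram\'er--Rao inequality. For $\Delta>1$, we use $f\leq1/\Delta$ to bound it from below by $\Delta\int f'^2=(1-e^{-\Delta^2/4})/(\sqrt\pi\,\Delta)$. In both cases it is at least $1/(\kappa\bar\Delta)$.

\subsection{Proof of Lemma~\ref{lem:clip}}
We have $\tau(x+U)=(x-\Delta/2+U)_+\in[0,x]$, so $\E[\psi(\tau(x+U))]=g(x)$. Furthermore, $|\tau(x+Z)-\tau(x+U)|\leq|N|$ and $\tau(Z)\leq|N|$. The variables $\tau(x+Z)$, $\tau(x+U)$, and $\tau(Z)$ all vanish outside the event $\mathcal F=\{|U|>\Delta/2-x-|N|\}$. Since $x\geq1$,
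\[
\Pr(\mathcal F|N)\leq\min\{1,2(x+|N|)/\Delta\}\leq2(1+|N|)\eta(x).
\]
Using $|\psi(s)-\psi(t)|\leq\max\{s,t\}|s-t|$, we conclude that each of
\[
\bigl|\E[\psi(\tau(x+Z))]-g(x)\bigr|,\qquad\E[\tau(x+Z)],\qquad\E[\tau(Z)^2]
\]
is at most $\kappa x\eta(x)$. In addition, $\|f_x-f\|_1\leq\min\{2,2xf(0)\}\leq2\eta(x)$.

Split $f_x-f$ into its positive and negative parts, which are at most $f_x$ and $f$, respectively. Under the hypothesis of a), this gives
\[
\int(f_x-f)w\leq\E[\psi(\tau(x+Z))]+c\,\E[\tau(x+Z)]+c\|f_x-f\|_1 .
\]
Under the hypothesis of b), we also use $(f_x-f)_+\geq f_x-f$ and $\psi(\tau)\leq\tau^2/2$, and obtain
\[
\int(f_x-f)w\geq\E[\psi(\tau(x+Z))]-\bigl(c+\tfrac12\bigr)\E[\tau(Z)^2]-c\|f_x-f\|_1 .
\]
Both claims follow.

\end{document}
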